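# Contrast–Sample Trade-offs for Recovering Sparse Signals from Magnitude-Only Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse signal $x\in\mathbb R^n$ from magnitudes $y_i=|\langle a_i,x\rangle|$ with Gaussian $a_i$. For isotropic $a_i$, known efficient and noise-tolerant methods need about $s^2$ samples. Jagatap and Hegde lowered this to $O(s\log n)$ for signals with power-law decay. We move that assumption from the signal to the measurements, and determine the cost of doing so up to logarithmic factors.

For a covariance $\Sigma$ of trace $n$, call $\|\Sigma-I\|_F/\sqrt n$ its *contrast* and $\|\Sigma\|$ its *peak*. Given $\varepsilon\le1$ and $1\le\kappa\le\sqrt s$, we construct a random diagonal covariance with contrast at most $\varepsilon$ and peak at most $\kappa$. Under it, any given $s$-sparse signal is efficiently recovered from
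$$\widetilde O\big(\min\{s^2,\ \max\{s/\varepsilon^2,\ s^2/\kappa^2\}\}\big)$$
samples. In particular, $s\,\mathrm{polylog}\,n$ samples suffice even as the contrast tends to zero.

For $n\ge s^2$, we prove matching lower bounds against low-degree tests, for every sequence of covariances. We also give reductions that apply to all noise-tolerant algorithms. A polynomial improvement on $s^2/\kappa^2$, even with adaptively chosen covariances, would break the quadratic barrier for isotropic measurements. So would a polynomial improvement on $\min\{s^2,s/\varepsilon^2\}$ with one diagonal covariance. The construction and the first reduction extend to block-sparse signals.

## I. Introduction

### A. Motivation

Sparse phase retrieval asks for an $s$-sparse vector $x\in\mathbb R^n$, up to sign, given
$$y_i=|\langle a_i,x\rangle|,\qquad i=1,\dots,m. \tag{1}$$
When $a_i\sim N(0,I)$, about $s\log n$ samples determine $x$. Efficient methods such as CoPRAM [1] use $O(s^2\log n)$, and there is substantial evidence that this quadratic barrier is real [12]–[15].

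Jagatap and Hegde [1] found two ways around it. CoPRAM needs only $O(s\log n)$ samples if the sorted values $x_j^2$ decay like $j^{-\alpha}$ with $\alpha>1$. Block CoPRAM needs $O(ks\log n)$ if the support consists of $k$ blocks.

Decay need not come from the signal. Rescaling the columns of the measurement matrix rescales the coefficients of $x$, so uneven illumination can make a flat signal look like a decaying one. This freedom is natural in imaging through scattering media, where the matrix is roughly Gaussian and cannot be designed, but the illumination can be modulated [6]. This suggests a quantitative question.

> **Challenge:** *How far from isotropic must Gaussian measurements be for an arbitrary sparse signal to be recovered efficiently from subquadratically many samples?*

### B. Our contributions

Normalize each covariance to have trace $n$, and define
$$\operatorname{contrast}(\Sigma)=\|\Sigma-I\|_F/\sqrt n,\qquad \operatorname{peak}(\Sigma)=\|\Sigma\|.$$
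We call a diagonal covariance a *mask*. For a mask, these are the standard deviation and the maximum of the intensity, relative to its mean. Let $n\ge s^2$, with contrast budget $0<\varepsilon\le1$ and peak budget $1\le\kappa\le\sqrt s$. Our results identify the threshold
$$m_\star=\min\Big\{s^2,\ \max\Big\{\frac{s}{\varepsilon^2},\ \frac{s^2}{\kappa^2}\Big\}\Big\}. \tag{2}$$

1. **A mask that attains (2).** One random mask meets both budgets and allows recovery from $O(m_\star\log n\log s)$ samples, with no assumption on the nonzero coefficients (Theorem IV.1). For example, $O(s\log n\log^3s)$ samples suffice at contrast $1/\log s$, where only a vanishing fraction of the columns is amplified.

2. **A matching lower bound.** Below $m_\star/\mathrm{polylog}\,n$ samples, statistics of polylogarithmic degree cannot even detect the signal (Theorems V.1 and V.2). The covariances may be non-diagonal and may change with every measurement.

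3. **Reductions for general algorithms.** A noise-tolerant adaptive scheme with peak $\kappa$ yields a test for the isotropic problem at sparsity about $s/\kappa$, with essentially the same number of samples. A single mask of contrast $\varepsilon$ yields one at sparsity about $\min\{s,\sqrt s/\varepsilon\}$ (Theorem V.3).

4. **Block sparsity.** A peak $\kappa\le\sqrt k$ divides the Block CoPRAM bound by $\kappa^2$, and the adaptive reduction continues to hold (Theorem VI.1).

**Table I.** Sample complexity and anisotropy of Gaussian designs, up to constants.

| Method | Samples | Contrast | Peak | Assumption on $x$ |
|---|---|---|---|---|
| CoPRAM [1] | $s^2\log n$ | $0$ | $1$ | none |
| CoPRAM [1] | $s\log n$ | $0$ | $1$ | power-law decay |
| Low-rank design [2] | $s\log(n/s)$ | $\gtrsim\sqrt{n/(s\log n)}$ | $\gtrsim n/(s\log n)$ | none |
| This paper | $s\log n$ | $\sqrt{\log s}$ | $\sqrt s$ | none |
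| This paper | $m_\star\log n\log s$ | $\varepsilon$ | $\kappa$ | none |

### C. Techniques

***The mask.*** We draw intensities with tail $\gamma/t^2$, truncated at $\sqrt{\gamma s}$. Their variance is only $O(\gamma\log s)$. Even so, for every $p$, the $p$ largest masked coefficients carry a fraction $\Omega(\sqrt{\gamma p/s})$ of the energy. The sampling error on $p$ coordinates is about $\sqrt{p\log n/m}$, which grows with $p$ at the same rate. An estimate of the support can therefore be doubled repeatedly once $m\gtrsim s\log n/\gamma$.

***Contrast.*** The low-degree bound depends on $\sum_i(x^\top\Sigma_ix')^2$ for two independent signals. We condition on the rows of $\Sigma_i-I$ indexed by the support having typical total size. The anisotropy then contributes about $m\varepsilon^2/s$ to this sum.

***Peak.*** We copy each coordinate of an isotropic instance to about $\kappa$ secret random locations. On the resulting subspace, a fixed covariance of peak $\kappa$ is nearly the identity, so its measurements can be simulated exactly with slightly more noise. An adaptive algorithm might choose a covariance for which the simulation fails. To do so it must have learned something about the secret locations, which shows that a signal is present.

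### D. Paper organization

Section II reviews earlier work and Section III fixes the model. Section IV gives the construction, Section V the lower bounds, and Section VI the block-sparse case. Section VII lists limitations. Proofs are in the appendices.

## II. Related work

### A. Prior work

Convex [4] and nonconvex [1], [5] methods attain $O(s^2\log n)$ with isotropic measurements. Designed measurements attain $O(s\log(n/s))$ by confining all rows to a subspace of dimension $d=O(s\log(n/s))$ [2], [3]. A covariance of rank $d$ has peak at least $n/d$ and squared contrast at least $n/d-1$. The anisotropy of these designs thus grows with $n$, while ours does not.

Heavy-tailed random rescaling is the idea behind precision sampling in streaming algorithms [16]. Unequal power allocation similarly permits efficient decoding of sparse superposition codes [17].

### B. Work subsequent to CoPRAM

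Bounds that depend on the coefficient profile appear in [7]–[9]. The closest algorithmic work is that of Xu, Wang and Eldar [10] on sparse PCA. They grow the support gradually and show that decay with exponent $\alpha\ge1/2$ gives a nearly linear sample size. Our decoder is a version of their method using truncated power steps [18], and we do not claim it as new. Mousavi-Hosseini et al. [11] show that a covariance spike aligned with the signal helps in single-index models. Our mask is independent of the signal.

Evidence for the quadratic barrier comes from statistical queries [12], low-degree polynomials [13], and reductions from variants of planted clique in certain noise regimes [14], [15]. We know of no earlier bound that is uniform over a budget of covariances. Our proofs use the Hermite expansion in [19] and the conditional low-degree method [20]. Copying coordinates is related to the sparsity cloning of Brennan and Bresler [21].

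## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$, and $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|$. Restrictions to a coordinate set $R$ are $v_R$ and $M_R$. The letters $c,C$ denote absolute constants, and $n\ge2$. Signals have unit norm. Running time counts real arithmetic operations.

A *design* is a sequence of covariances $\Sigma_1,\dots,\Sigma_m$ of trace $n$. Measurement $i$ uses fresh independent draws $a_i\sim N(0,\Sigma_i)$ and $\xi_i\sim N(0,1)$, and returns $a_i$ together with
$$y_i=|\langle a_i,x\rangle+\varsigma(x,\Sigma_i)\,\xi_i|. \tag{3}$$
The *noise rule* $\varsigma$ is an unknown function with values in $[0,\sigma]$, and $\sigma$ is the *noise level*. Level zero gives (1).

A *scheme* is a randomized algorithm that chooses the design, observes the measurements, and outputs a unit vector $\hat x$. It is *adaptive* if $\Sigma_i$ may depend on earlier observations. Its bounds on contrast, peak and running time must hold on all inputs. It *succeeds at level $\sigma$* if
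$$\mathbb P\{\operatorname{dist}(\hat x,x)\le1/10\}\ge0.9$$
for every $s$-sparse $x$ and every noise rule of that level.

## IV. Masked phase retrieval

### A. The mask

Fix $\gamma\in[1/s,1]$. For independent $V_j$, uniform on $(0,1)$, put
$$\omega_j=\min\Big\{\sqrt{\gamma s},\ \max\big\{1,\sqrt{\gamma/V_j}\big\}\Big\}. \tag{4}$$
If the average of $(\omega_j-1)^2$ exceeds $100\gamma\log(\gamma s)$, reset every $\omega_j$ to $1$. Let $\bar\omega\ge1$ be the average of the $\omega_j$, and use $\Sigma=\operatorname{diag}(\omega)/\bar\omega$ for all measurements. By construction,
$$\operatorname{peak}(\Sigma)\le\sqrt{\gamma s},\qquad \operatorname{contrast}(\Sigma)^2\le100\gamma\log(\gamma s).$$

### B. Initialization

**Algorithm 1.** Input: $(a_i,y_i)_{i\le m}$, $\Sigma$, $s$.

1. Let $\tau^2$ be the average of $y_i^2$ over the first half of the samples.
2. Put $g_i=\Sigma^{-1/2}a_i$. Let $M$ be the average of $\mathbf 1\{y_i>\tau\}(g_ig_i^\top-I)$ over the second half.
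3. Let $v$ be the coordinate vector with the largest marginal $M_{jj}$, and set $p=1$.
4. Set $p\leftarrow\min\{2p,s\}$. Keep the $p$ entries of $Mv$ that are largest in magnitude, and normalize to get the new $v$. Repeat this step until $p=s$.
5. Output $\hat x=\Sigma^{-1/2}v/\|\Sigma^{-1/2}v\|$ and $z^0=\tau v$.

The running time is $O(mn\log 2s)$, since only the diagonal of $M$ and products with $M$ are needed.

**Theorem IV.1.** *Let $x$ be $s$-sparse, let the noise level be $\sigma$, and let $0<\delta<1$. If*
$$m\ge C(1+\sigma^2)^2\,\frac{s\log n}{\gamma\delta^2},$$
*then $\operatorname{dist}(\hat x,x)\le\delta$ with probability at least $0.94$ over the mask and the measurements.*

The choice $\gamma=\max\{1/s,\ \min\{\varepsilon^2/(100\log s),\ \kappa^2/s\}\}$ meets both budgets and gives $m=O(m_\star\log n\log s)$ for fixed $\sigma$ and $\delta$.

### C. Descent to the exact solution

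Without noise, the pairs $(g_i,y_i)$ are isotropic measurements of the sparse vector $z=\Sigma^{1/2}x$. The descent stage of CoPRAM therefore applies unchanged.

**Corollary IV.2.** *Let $\sigma=0$ and $m\ge Cs\log n/\gamma$. Run CoPRAM descent from $z^0$ on $m$ further pairs $(g_i,y_i)$, with iterates $z^t$. There is an absolute constant $\rho_0<1$ such that, with probability at least $0.9$,*
$$\operatorname{dist}(\Sigma^{-1/2}z^t,x)\le11\rho_0^t\quad\text{for all }t.$$

Both results are proved in Appendix A.

## V. Lower bounds

### A. Low-degree statistics

Assume that $s$ divides $n$ and $n\ge2s$. Define a prior $\pi_{n,s}$ by splitting the coordinates into $s$ equal groups. Independently in each group, choose one uniform coordinate and give it the value $\pm1/\sqrt s$ with a uniform sign.

Fix a design. Let $\mathsf P$ be the law of the noiseless data with $x\sim\pi_{n,s}$. Under the null law $\mathsf Q$, the $a_i$ have the same distribution, while the $y_i$ are independent copies of $|N(0,1)|$, independent of the $a_i$.

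A *degree-$D$ statistic* $f$ is a polynomial of degree at most $D$ in the entries of the $a_i$, with finite variance under both laws. Its coefficients may depend arbitrarily on $y$ and on the design. We prove inequalities of the form
$$|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le2\sqrt\beta\,\big(\operatorname{sd}_{\mathsf P}f+\operatorname{sd}_{\mathsf Q}f\big), \tag{5}$$
where sd denotes standard deviation. Throughout, $D\ge1$ and $0<\beta\le1/10$.

**Theorem V.1 (Contrast).** *Suppose $\frac1m\sum_i\operatorname{contrast}(\Sigma_i)^2\le\varepsilon^2$. Then every degree-$D$ statistic satisfies (5), provided that*
$$m\le\frac{\beta^2}{100D^2}\min\Big\{n,\ s^2,\ \frac s{\varepsilon^2}\Big\}.$$

The conclusion survives any further noise applied to the $y_i$. Averaging $f$ over that noise preserves its degree and means, and does not increase its variances.

**Theorem V.2 (Peak).** *Let $0<\eta\le1/2$, and let $\ell\ge C\kappa\eta^{-2}\log^2(mn/\beta)$ divide $s$. Suppose*
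$$m\le\frac{\beta^2}{100D^2}\min\Big\{\frac n\ell,\ \frac{s^2}{\ell^2}\Big\}.$$
*There are a prior on $s$-sparse signals and a noise rule of level $\sqrt{2\eta}$ such that (5) holds for every design of peak at most $\kappa$ and every degree-$D$ statistic. Here $\mathsf P$ uses this prior and noise rule, and $y_i\sim|N(0,1+\eta)|$ under $\mathsf Q$.*

Take $n\ge s^2$ with $n,s$ powers of two, fixed $\eta$, and polylogarithmic $D$ and $1/\beta$. The two theorems then give the threshold $m_\star/\mathrm{polylog}\,n$. Neither prior depends on the design, so randomizing the design does not help.

These are bounds on detection. An accurate estimate yields a test with $O(1)$ extra isotropic samples, as Appendix C shows. Theorem V.1 is proved in Appendix B and Theorem V.2 in Appendix C.

### B. General algorithms

In the isotropic problem $\mathrm{DET}(n',s',\sigma')$, one observes independent pairs $(a',y')$ with $a'\sim N(0,I_{n'})$.

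- Under the null, $y'\sim|N(0,1+\sigma'^2)|$ is independent of $a'$.
- Under the alternative, $y'=|\langle a',x'\rangle+\sigma'\xi|$ for an unknown $s'$-sparse unit vector $x'$.

A test *solves* the problem if it errs with probability at most $1/4$ under the null and under each $x'$.

**Theorem V.3.** *Let $0<\eta\le1/2$ and $\sigma^2\ge(1+\eta)\sigma'^2+2\eta$, and let $\ell$ divide both $n$ and $s$. Suppose a scheme with $m$ measurements succeeds at level $\sigma$, and that one of the following holds.*

*(a) The scheme is possibly adaptive, its peak is at most $\kappa$, and $\ell\ge C\kappa\eta^{-2}\log^2(mn)$.*

*(b) The scheme uses one random mask, of contrast at most $\varepsilon$, and $\ell\ge10\varepsilon\sqrt s/\eta$.*

*Then $\mathrm{DET}(n/\ell,s/\ell,\sigma')$ can be solved with $m+C(1+\sigma'^2)^2$ samples, one run of the scheme, and $\mathrm{poly}(m,n,1+\sigma')$ further operations.*

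The proof is in Appendix C. To interpret the theorem, state the quadratic barrier as a hypothesis: for a fixed $\sigma'>0$, polynomial-time tests for DET need $s'^{\,2-o(1)}$ samples whenever $s'^2\le n'\le s'^{\,O(1)}$.

Fix $\sigma>\sigma'$ and a sufficiently small $\eta$. Let $s^2\le n\le s^{O(1)}$ with $n,s$ powers of two, and let $\ell$ be the least admissible power of two. Under the hypothesis, for $\kappa\le\sqrt s$ and $\varepsilon\le1$, every polynomial-time scheme needs
$$m\ge s^{2-o(1)}/\kappa^2\ \text{ in case (a)},\qquad m\ge s^{-o(1)}\min\{s^2,s/\varepsilon^2\}\ \text{ in case (b)}.$$

## VI. Block-sparse phase retrieval

Partition the coordinates into blocks of length $b$. Suppose that $x$ has at most $k$ nonzero blocks, and put $s=kb$. Draw one intensity per block as in Section IV-A, with $k$ in place of $s$.

In Algorithm 1, start from the unit vector supported on a single block that maximizes $v^\top Mv$. In step 4, keep the $p$ blocks of largest norm, with $k$ again in place of $s$.

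**Theorem VI.1.** *(i) For $\gamma\in[1/k,1]$, this mask has peak at most $\sqrt{\gamma k}$. The conclusion of Theorem IV.1 holds when*
$$m\ge C(1+\sigma^2)^2\,\frac{s+k\log n}{\gamma\delta^2}.$$

*(ii) If $\ell$ divides $k$ and $n/b$, then Theorem V.3(a) holds for schemes that recover $k$-block-sparse signals. The resulting test handles signals with $k/\ell$ blocks of length $b$.*

Taking $\gamma=\kappa^2/k$ gives $O(ks\log n/\kappa^2)$ samples for $\kappa\le\sqrt k$. In (ii), the isotropic instance has $k's'=ks/\ell^2$. A polynomial improvement on $ks/\kappa^2$ would therefore give an isotropic test using polynomially fewer samples than Block CoPRAM. Appendices A and C cover general $b$.

## VII. Discussion

The power-law assumption of [1] can be replaced by a random mask whose contrast tends to zero. In the models of Section V, reaching $s^{1+a}$ samples with $0\le a<1$ requires contrast about $s^{-a/2}$ and peak about $s^{(1-a)/2}$. One mask attains both.

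The results have the following limits.

- Recovery is guaranteed for each signal chosen independently of the mask. A signal supported on the unamplified coordinates gains nothing.
- Theorems V.1 and V.2 are unconditional, but concern only low-degree statistics. Lattice methods can evade such bounds for discrete signals without noise [22]. Theorem V.3 covers general algorithms, but gives hardness only under the stated hypothesis.
- Theorems V.2 and V.3 use noise whose small variance depends on the signal and the covariance.
- We have no contrast lower bound for adaptive designs or for blocks with $b>1$.

Closing the logarithmic gaps and treating Fourier measurements remain open.

## Appendix A. Initialization and descent

We prove Theorem VI.1(i). The case $b=1$ is Theorem IV.1. For a block $B$, write $w_B=\|x_B\|^2$. Before any reset,
$$\mathbb P\{\omega_B\ge t\}=\gamma/t^2\quad\text{for }1<t\le\sqrt{\gamma k}.$$
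Integrating this tail gives
$$\mathbb E(\omega_B-1)\le\gamma,\qquad \mathbb E(\omega_B-1)^2\le\gamma\log(\gamma k). \tag{6}$$

**Lemma A.1.** *With probability at least $0.99$, the intensities before any reset have the following property. For every $p\le k$, the $p$ largest values of $\omega_Bw_B$ sum to at least $\frac1{16}\sqrt{\gamma p/k}$.*

*Proof.* Fix $p$ and let $\theta=\frac1{16}\sqrt{\gamma/(kp)}$. The target is $p\theta$, which is at most $1/16$.

Suppose the blocks with $w_B\ge\theta$ have total weight at least $1/4$. Either there are at least $p$ of them, or fewer than $p$ blocks carry weight at least $1/4$. Both cases give the claim, since $\omega_B\ge1$.

Otherwise, let $J=\{B:1/(4k)\le w_B<\theta\}$. The blocks with $w_B<1/(4k)$ carry weight at most $1/4$, so $J$ carries at least $1/2$. By Cauchy–Schwarz, $\sum_{B\in J}w_B^2\ge1/(4k)$.

For $B\in J$ we have $1<\theta/w_B\le4k\theta\le\sqrt{\gamma k}$. The number of $B\in J$ with $\omega_Bw_B\ge\theta$ is therefore a sum of independent indicators with mean
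$$\sum_{B\in J}\frac{\gamma w_B^2}{\theta^2}\ge64p.$$
By Chernoff's bound, this number is less than $p$ with probability at most $e^{-8p}$. Sum over $p$. ∎

By (6) and Markov's inequality, each of these events has probability at most $0.01$: a reset occurs; $\bar\omega>101$; $\sum_B\omega_Bw_B>101$. Fix a mask that avoids all three and satisfies Lemma A.1.

Put $z=\Sigma^{1/2}x$ and $u=z/\|z\|$. Then $\|z\|^2\ge1/101$, and the $p$ largest blocks of $u$ have total squared norm at least
$$e_p:=\tfrac1{1616}\sqrt{\gamma p/k}.$$
Let $\nu^2=\|z\|^2+\varsigma(x,\Sigma)^2$ and $\delta'=\delta/250$.

**Lemma A.2.** *With probability at least $0.98$, we have $|\tau/\nu-1|\le\delta'$ and $M=\lambda uu^\top+W$, where $\lambda>0$ and*
$$\|W_R\|\le\delta'\lambda e_p \tag{7}$$
*for every $p\le k$ and every union $R$ of at most $3p$ blocks.*

*Proof.* The ratio $\tau^2/\nu^2$ is an average of independent $\chi_1^2$ variables. So $|\tau/\nu-1|\le\delta'$ with probability at least $0.99$. Condition on such a $\tau$, and put $t=\tau/\nu$.

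The variable $\zeta=(\langle g,z\rangle+\varsigma\xi)/\nu$ is standard normal, and $y=\nu|\zeta|$. Gaussian conditioning gives
$$\mathbb E[gg^\top-I\mid\zeta]=(\zeta^2-1)zz^\top/\nu^2.$$
Let $\varphi$ be the standard normal density. Since $t\in[1/2,2]$, we get $\mathbb EM=\lambda uu^\top$ with
$$\lambda=2t\varphi(t)\frac{\|z\|^2}{\nu^2}\ge\frac1{5(1+101\sigma^2)}.$$

For a fixed unit vector $v$, the summands of $v^\top Mv$ are bounded in magnitude by $|\langle g_i,v\rangle^2-1|$. Apply Fact D.1, with a union bound over at most $n^q$ unions of $q$ blocks and nets of size $9^{qb}$. With probability at least $0.99$,
$$\|W_R\|\le C\sqrt{q(b+\log n)/m}$$
for every union $R$ of $q\le3k$ blocks. This implies (7) when $m\ge Ck(b+\log n)/(\gamma\delta'^2\lambda^2)$, as assumed. ∎

*Proof of Theorem VI.1(i).* The events above hold together with probability at least $0.94$. We show by induction that the iterate on $p$ blocks satisfies
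$$|\langle u,v\rangle|\ge\tfrac12\sqrt{e_p}. \tag{8}$$
For the starting vector, compare $v^\top Mv$ with its value at the normalized largest block of $u$. By (7), $\langle u,v\rangle^2\ge(1-2\delta')e_1$, which gives (8).

For the inductive step, let $q=\min\{2p,k\}$ and write
$$h=\frac{Mv}{\lambda\langle u,v\rangle}=u+r.$$
By (7) and (8), the restriction of $r$ to any $q$ blocks has norm at most $\rho:=2\delta'\sqrt{e_p}$.

Let $R$ and $R^*$ be the unions of the $q$ largest blocks of $h$ and of $u$, respectively. The next iterate is $v^+=\pm h_R/\|h_R\|$, and
$$|\langle u,v^+\rangle|\ge\|h_R\|-\rho\ge\|h_{R^*}\|-\rho\ge\sqrt{e_q}-2\rho\ge\tfrac12\sqrt{e_q}.$$
This proves (8).

In the last step $q=k$, so $R^*$ contains the support of $u$. Hence
$$\|u_{R^*\setminus R}\|\le\|h_{R^*\setminus R}\|+\rho\le\|h_{R\setminus R^*}\|+\rho\le2\rho,$$
and $\|h_R-u\|\le3\rho$. The inequality
$$\Big\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\Big\|\le\frac{2\|a-a'\|}{\|a'\|} \tag{9}$$
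now gives $\operatorname{dist}(v^+,u)\le6\rho\le12\delta'$.

Finally, $\operatorname{diag}(\omega)^{-1/2}$ is a contraction. It maps $u$ to a multiple of $x$ of norm at least $101^{-1/2}$. A second use of (9) gives $\operatorname{dist}(\hat x,x)\le24\sqrt{101}\,\delta'\le\delta$. ∎

*Proof of Corollary IV.2.* Here $\nu=\|z\|$, so the preceding proof gives $\operatorname{dist}(z^0,z)\le13\delta'\|z\|$. Choose $\delta$ to be a constant with $13\delta'\le\delta_0$, and apply Fact D.4. The claim follows because
$$\|\Sigma^{-1/2}\|\,\|z\|\le\Big(\sum_B\omega_Bw_B\Big)^{1/2}\le11.\qquad∎$$

## Appendix B. The contrast lower bound

We prove Theorem V.1. Put $\Delta_i=\Sigma_i-I$, $\mu=m\varepsilon^2/s$ and $S=\operatorname{supp}x$. Define
$$\delta_i=x^\top\Delta_ix,\qquad \Gamma(S)=\frac1{s^2}\sum_{i=1}^m\sum_{j\in S}\sum_{l=1}^n(\Delta_i)_{jl}^2.$$

**Lemma B.1.** *The event $\mathcal G=\{\sum_i\delta_i^2\le\mu/\beta,\ \Gamma(S)\le\mu/\beta\}$ has probability at least $1-2\beta$.*

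*Proof.* Each coordinate lies in $S$ with probability $s/n$, so $\mathbb E\Gamma(S)\le\mu$.

The diagonal part of $x^\top\Delta_ix$ is a sum of $s$ independent terms. It has mean $\operatorname{tr}\Delta_i/n=0$ and variance at most $\sum_j(\Delta_i)_{jj}^2/(sn)$. Because of the random signs, the off-diagonal part is uncorrelated with it and has second moment at most $2\sum_{j\ne l}(\Delta_i)_{jl}^2/n^2$.

Since $n\ge2s$, we obtain $\mathbb E\delta_i^2\le\|\Delta_i\|_F^2/(sn)$, and so $\mathbb E\sum_i\delta_i^2\le\mu$. Apply Markov's inequality twice. ∎

On $\mathcal G$ we have $\sum_i\delta_i^2\le\beta/100$, and in particular $|\delta_i|\le1/4$. Write $a_i=\Sigma_i^{1/2}g_i$ with standard Gaussian $g_i$. A degree-$D$ statistic also has degree at most $D$ in $g$, so we work with the variables $(g,y)$.

**Lemma B.2.** *For each $x\in\mathcal G$ there is $L_x\in L^2(\mathsf Q)$ such that $\mathbb E_{\mathsf P}[f\mid x]=\mathbb E_{\mathsf Q}[fL_x]$ for all degree-$D$ statistics $f$. For $x,x'\in\mathcal G$,*
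$$\mathbb E_{\mathsf Q}[L_xL_{x'}]\le e^{\beta/100}\sum_{0\le d\le D/2}(25Z)^d,\qquad Z=\sum_i(x^\top\Sigma_ix')^2.$$

*Proof.* Let $\nu_i^2=1+\delta_i$ and $u_i=\Sigma_i^{1/2}x/\nu_i$, so that $y_i=\nu_i|\langle g_i,u_i\rangle|$. The density of $y_i$ relative to its null law is
$$\Lambda_{\nu_i}(y)=\nu_i^{-1}\exp\Big(\frac{y^2}2-\frac{y^2}{2\nu_i^2}\Big).$$

Let $h_j$ and $H_\alpha$ be the orthonormal Hermite polynomials in one and in $n$ variables. For a unit vector $u$, their generating functions give
$$\mathbb E[H_\alpha(g)\mid\langle g,u\rangle=t]=\sqrt{|\alpha|!/\alpha!}\;u^\alpha h_{|\alpha|}(t).$$
Averaging over the sign of $t$ removes odd $|\alpha|$. We may therefore take
$$L_x=\sum_{\alpha_1,\dots,\alpha_m}\ \prod_i\Lambda_{\nu_i}(y_i)\,h_{|\alpha_i|}(y_i/\nu_i)\sqrt{|\alpha_i|!/\alpha_i!}\;u_i^{\alpha_i}H_{\alpha_i}(g_i),$$
where every $|\alpha_i|$ is even and $\sum_i|\alpha_i|\le D$.

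Use primes for the quantities attached to $x'$. Orthonormality and the multinomial theorem give
$$\mathbb E_{\mathsf Q}[L_xL_{x'}]=\sum_{\substack{j_1,\dots,j_m\text{ even}\\ \sum_i j_i\le D}}\ \prod_ic_{j_i}(\nu_i,\nu_i')\,\langle u_i,u_i'\rangle^{j_i}, \tag{10}$$
where
$$c_j(\nu,\nu')=\mathbb E_{y\sim|N(0,1)|}\big[\Lambda_\nu(y)\Lambda_{\nu'}(y)h_j(y/\nu)h_j(y/\nu')\big].$$

A Gaussian integral gives $c_0(\nu_i,\nu_i')=(1-\delta_i\delta_i')^{-1/2}\le e^{|\delta_i\delta_i'|}$. By Cauchy–Schwarz, the factors with $j_i=0$ in any term of (10) have product at most $e^{\beta/100}$.

Now let $j\ge2$ be even and let $t\sim N(0,1)$. Cauchy–Schwarz and Fact D.2 give
$$c_j(\nu_i,\nu_i)=\mathbb E\big[\nu_i^{-1}e^{\delta_it^2/2}h_j(t)^2\big]\le\nu_i^{-1}(1-2\delta_i)^{-1/4}\,3^j\le\sqrt2\cdot3^j.$$
By Cauchy–Schwarz again, the same bound holds for $|c_j(\nu_i,\nu_i')|$. Also $|\langle u_i,u_i'\rangle|\le\frac43|x^\top\Sigma_ix'|$. Thus
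$$\big|c_j(\nu_i,\nu_i')\langle u_i,u_i'\rangle^j\big|\le\big(25(x^\top\Sigma_ix')^2\big)^{j/2}.$$
The terms of (10) with $\sum_ij_i=2d$ therefore sum to at most $e^{\beta/100}(25Z)^d$. ∎

**Lemma B.3.** *For independent $x,x'\sim\pi_{n,s}$ and integers $1\le d\le D/2$, we have $\|25Z\,\mathbf 1_{\mathcal G}(x)\|_{L^d}\le\beta$.*

*Proof.* We have
$$Z\le2m\langle x,x'\rangle^2+2\sum_i(x^\top\Delta_ix')^2.$$
Given the supports $S$ and $S'$, each $x^\top\Delta_ix'$ is a degree-two polynomial in the signs. Its second moment is $s^{-2}\sum_{j\in S,\,l\in S'}(\Delta_i)_{jl}^2$. By Fact D.2 and the triangle inequality, the conditional $L^d$ norm of $\sum_i(x^\top\Delta_ix')^2$ is at most $4d^2\Gamma(S)$. We bound $\mathbf 1_{\mathcal G}$ by $\mathbf 1\{\Gamma(S)\le\mu/\beta\}$, which does not depend on the signs.

Next, $J=|S\cap S'|$ is binomial with mean $s^2/n$. Size-biasing gives $\mathbb EJ^d\le(\mathbb EJ)\,\mathbb E(J+1)^{d-1}$, so $\|J\|_{L^d}\le s^2/n+d$ by induction. Given the supports, $s\langle x,x'\rangle$ is a sum of $J$ independent signs. Fact D.2 yields
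$$\|\langle x,x'\rangle^2\|_{L^d}\le\frac{2d\,\|J\|_{L^d}}{s^2}\le\frac{4d^2}{\min\{n,s^2\}}.$$
Combining the two estimates with the assumed bound on $m$,
$$\|25Z\,\mathbf 1_{\mathcal G}(x)\|_{L^d}\le50D^2\Big(\frac m{\min\{n,s^2\}}+\frac\mu\beta\Big)\le\frac{\beta^2+\beta}2\le\beta.\qquad∎$$

*Proof of Theorem V.1.* Let $L=\mathbb E[L_x\mid\mathcal G]$, the average over the conditioned prior. Then $\mathbb E_{\mathsf Q}L=1$, and the three lemmas give
$$\mathbb E_{\mathsf Q}L^2\le e^{\beta/100}\Big(1+(1-2\beta)^{-2}\sum_{d\ge1}\beta^d\Big)\le1+2\beta.$$
By Cauchy–Schwarz,
$$|\mathbb E_{\mathsf P}[f\mid\mathcal G]-\mathbb E_{\mathsf Q}f|\le\sqrt{2\beta}\,\operatorname{sd}_{\mathsf Q}f. \tag{11}$$
For any event $\mathcal G$ of probability at least $1-2\beta$,
$$|\mathbb E_{\mathsf P}[f\mid\mathcal G]-\mathbb E_{\mathsf P}f|=\frac{|\operatorname{Cov}_{\mathsf P}(f,\mathbf 1_{\mathcal G})|}{\mathsf P(\mathcal G)}\le\sqrt{\frac{2\beta}{1-2\beta}}\,\operatorname{sd}_{\mathsf P}f. \tag{12}$$
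Adding (11) and (12) proves (5). ∎

## Appendix C. The reductions

Let $n'=n/\ell$. Consider the group of $n'\times n'$ signed permutation matrices that map blocks to blocks. For $b=1$ this is the group of all signed permutations. Draw $\Pi_1,\dots,\Pi_\ell$ independently and uniformly from it, and stack them:
$$U=\ell^{-1/2}\begin{bmatrix}\Pi_1\\ \vdots\\ \Pi_\ell\end{bmatrix}.$$
Then $U^\top U=I$, and $U$ multiplies the number of nonzero blocks by $\ell$.

The group contains all sign changes and is transitive on coordinates. Hence $\mathbb E\Pi_r=0$ and $\mathbb E[\Pi_r^\top X\Pi_r]=(\operatorname{tr}X/n')I$ for every fixed $X$.

**Lemma C.1 (Embedding).** *Let $\Sigma$ have trace $n$ and peak at most $\kappa$, and let $0<\eta\le1/2$. If $p\ge\log 2n$ and $\ell\ge C\kappa p^2/\eta^2$, then*
$$\mathbb P\{\|U^\top\Sigma U-I\|>\eta\}\le3^{-p}.$$

*Proof.* Split $\Sigma^{1/2}=[B_1\ \cdots\ B_\ell]$ into groups of $n'$ columns. Then $\sum_rB_rB_r^\top=\Sigma\preceq\kappa I$. For $J\subseteq[\ell]$, let $T_J=\sum_{r\in J}B_r\Pi_r$, and put $T=T_{[\ell]}$. We have
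$$\ell\,U^\top\Sigma U=T^\top T=\sum_rY_r+4\,\mathbb E_J\big[T_J^\top T_{J^c}\big],\qquad Y_r=\Pi_r^\top B_r^\top B_r\Pi_r,$$
where $J$ is a uniformly random subset. Let $\chi=\|U^\top\Sigma U-I\|_{L^p}$.

The $Y_r$ are independent, with $0\preceq Y_r\preceq\kappa I$ and $\sum_r\mathbb EY_r=\ell I$. So $\sum_r\mathbb EY_r^2\preceq\kappa\ell I$, and Fact D.3 gives
$$\Big\|\sum_rY_r-\ell I\Big\|_{L^p}\le C\big(\sqrt{\kappa\ell p}+\kappa p\big).$$

For the other term, fix $J$ and condition on $(\Pi_r)_{r\in J}$. The matrices $X_r=T_J^\top B_r\Pi_r$, for $r\notin J$, are independent and centered. They satisfy
$$\|X_r\|\le\sqrt\kappa\,\|T_J\|,\qquad \sum_rX_rX_r^\top\preceq\kappa\|T_J\|^2I.$$
The matrix $\sum_r\mathbb EX_r^\top X_r$ is a multiple of the identity. It has the same size and trace as $\sum_rX_rX_r^\top$, so it obeys the same bound. Fact D.3 therefore gives
$$\|T_J^\top T_{J^c}\|_{L^p}\le Cp\sqrt\kappa\,\|T_J\|_{L^p}.$$
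Since $T_J$ is a conditional expectation of $T$, Jensen's inequality gives $\|T_J\|_{L^p}\le\|T\|_{L^p}\le\sqrt{\ell(1+\chi)}$.

Together these bounds yield
$$\chi\le C'p\sqrt{\kappa/\ell}\,(1+\chi)\le\tfrac\eta4(1+\chi).$$
Hence $\chi\le\eta/3$, and Markov's inequality finishes the proof. ∎

**Lemma C.2 (Simulation).** *Let $V$ have orthonormal columns, with $\|V^\top\Sigma V-I\|\le\eta$, and put $t=1+\eta$. Given a sample $(a',y')$ of DET, set*
$$a=t^{-1/2}\Sigma Va'+w,\qquad y=t^{1/2}y',$$
*where $w\sim N(0,\ \Sigma-t^{-1}\Sigma VV^\top\Sigma)$ is independent. Then $a\sim N(0,\Sigma)$, and:*

- *under the null, $y\sim|N(0,t(1+\sigma'^2))|$ is independent of $a$;*
- *under the alternative, $(a,y)$ has the law (3) with $x=Vx'$ and*
$$\varsigma^2=t(1+\sigma'^2)-x^\top\Sigma x\in[0,\ t\sigma'^2+2\eta]. \tag{13}$$

*Proof.* We have $\|\Sigma^{1/2}V\|^2\le t$, so the covariance of $w$ is positive semidefinite. Adding covariances gives $a\sim N(0,\Sigma)$. The null case follows at once.

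Under the alternative, $y=|\zeta|$ with $\zeta=t^{1/2}(\langle a',x'\rangle+\sigma'\xi)$. The pair $(a,\zeta)$ is jointly Gaussian, and
$$\operatorname{Cov}(a,\zeta)=\Sigma Vx'=\operatorname{Cov}(a,\langle a,x\rangle).$$
Thus $\zeta-\langle a,x\rangle$ is a centered Gaussian independent of $a$, with variance $\operatorname{Var}\zeta-x^\top\Sigma x$. The range in (13) follows from $|x^\top\Sigma x-1|\le\eta$. ∎

The formula in (13) depends only on $x$ and $\Sigma$. Clipping it to $[0,\sigma^2]$ defines a noise rule $\varsigma_*$ of level $\sigma$.

**Validation.** Given a unit vector $\hat x$, put $v=U^\top\hat x$, so that $\|v\|\le1$. On a fresh DET sample, consider
$$\tfrac12\big(y'^2-1-\sigma'^2\big)\big(\langle a',v\rangle^2-\|v\|^2\big).$$
Its mean is $0$ under the null and $\langle v,x'\rangle^2=\langle\hat x,Ux'\rangle^2$ under the alternative. By Cauchy–Schwarz, its second moment is at most $15(1+\sigma'^2)^2$.

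Average it over $C(1+\sigma'^2)^2$ samples, and declare the alternative if the average exceeds $1/2$. By Chebyshev's inequality, this errs with probability at most $0.01$ under the null. The same holds under the alternative when $\operatorname{dist}(\hat x,Ux')\le1/10$, since the mean is then at least $0.99$.

*Proof of Theorems V.3(a) and VI.1(ii).* Draw $U$ and keep it hidden from the scheme. When the scheme requests $\Sigma_i$, check whether $\|U^\top\Sigma_iU-I\|\le\eta$.

- If the check fails, stop and declare the alternative.
- Otherwise, answer by applying Lemma C.2, with $V=U$, to the next DET sample.

If the scheme finishes, validate its output.

Under the alternative, fix $U$. Until it stops, the run has the same law as a true run on the signal $Ux'$ with noise rule $\varsigma_*$. So it finishes with an inaccurate output with probability at most $0.1$. The test errs with probability at most $0.11$.

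Under the null, consider an ideal run that never stops. It answers each request with $a_i\sim N(0,\Sigma_i)$ and an independent $y_i\sim|N(0,(1+\eta)(1+\sigma'^2))|$. Given $U$, the actual and ideal runs agree in law up to and including the first request that fails the check.

The ideal run is independent of $U$. By Lemma C.1 with $p=\log(100mn)$ and a union bound, some request fails with probability at most $0.01$. The test therefore errs with probability at most $0.02$. ∎

*Proof of Theorem V.3(b).* Let the scheme choose its mask $\Sigma$, and draw $U$ independently. The matrix $K=U^\top\Sigma U$ is diagonal. Given $\Sigma$, each $K_{jj}$ is the average of $\ell$ independent intensities, one drawn uniformly from each group of $n'$ coordinates. Hence $\mathbb EK_{jj}=1$ and
$$\operatorname{Var}K_{jj}\le\frac{\|\Sigma-I\|_F^2}{\ell^2n'}\le\frac{\varepsilon^2}\ell.$$

Let $F=\{j:|K_{jj}-1|\le\eta\}$. Answer every request by Lemma C.2, using the columns of $U$ and the entries of $a'$ indexed by $F$. Then validate the output.

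Under the null, only the validation can cause an error. Under the alternative, Chebyshev's inequality and a union bound give
$$\mathbb P\{\operatorname{supp}x'\not\subseteq F\}\le\frac s\ell\cdot\frac{\varepsilon^2}{\ell\eta^2}\le0.01.$$
For every pair $(U,\Sigma)$ outside this event, the simulated data have exactly the law (3) with signal $Ux'$ and noise rule $\varsigma_*$. The total error is at most $0.01+0.1+0.01$. ∎

*Proof of Theorem V.2.* Take $\sigma'=0$ and the noise rule $\varsigma_*$ of level $\sqrt{2\eta}$. Use the prior $x=Ux'$ with $x'\sim\pi_{n/\ell,\,s/\ell}$. By Lemma C.1 with $p=\log(2mn/\beta)$, the event
$$\mathcal G=\{\|U^\top\Sigma_iU-I\|\le\eta\text{ for all }i\}$$
has probability at least $1-\beta$.

Fix $U\in\mathcal G$, apply Lemma C.2 to each sample, and put $f_U(a',y')=\mathbb E[f(a,y)\mid a',y']$. Since $a$ is affine in $a'$, the statistic $f_U$ has degree at most $D$. Its null mean is $\mathbb E_{\mathsf Q}f$, and its null variance is at most $\operatorname{Var}_{\mathsf Q}f$. Its mean under the alternative is $\mathbb E_{\mathsf P}[f\mid U]$.

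Apply (11) to $f_U$ with the isotropic design, for which the event of Lemma B.1 holds surely. This gives
$$|\mathbb E_{\mathsf P}[f\mid U]-\mathbb E_{\mathsf Q}f|\le\sqrt{2\beta}\,\operatorname{sd}_{\mathsf Q}f.$$
Average over $U\in\mathcal G$ and apply (12). ∎

## Appendix D. Supplementary theorems

**Fact D.1** (Bernstein's inequality and nets [23]). Consider $m$ independent centered variables whose subexponential norms are bounded by an absolute constant. Their average exceeds $t$ in magnitude with probability at most $2e^{-cm\min\{t,t^2\}}$. The unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ of size at most $9^d$ such that $\|W\|\le2\max_{v\in\mathcal N}|v^\top Wv|$ for every symmetric $W$.

**Fact D.2** (Hypercontractivity [24]). A polynomial $F$ of degree $j$ in independent uniform signs, or in independent standard Gaussians, satisfies $\|F\|_{L^q}\le(q-1)^{j/2}\|F\|_{L^2}$ for $q\ge2$.

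**Fact D.3** (Matrix Bernstein [25], integrated). Let $X_r$ be independent centered $d\times d$ matrices with $\|X_r\|\le R$. Suppose that $\|\sum_r\mathbb EX_rX_r^\top\|$ and $\|\sum_r\mathbb EX_r^\top X_r\|$ are at most $v$. Then $\|\sum_rX_r\|_{L^p}\le C(\sqrt{vp}+Rp)$ for $p\ge\max\{1,\log2d\}$.

**Fact D.4** (CoPRAM descent [1, Theorem IV.2], with the small radius used in its proof). There are absolute constants $\delta_0,\rho_0\in(0,1)$ with the following property. Let $z$ and $z^0$ be $s$-sparse, with $\operatorname{dist}(z^0,z)\le\delta_0\|z\|$. Take $m\ge Cs\log(en/s)$ noiseless isotropic measurements of $z$. With probability at least $1-e^{-cm}$, the CoPRAM iterates satisfy $\operatorname{dist}(z^{t+1},z)\le\rho_0\operatorname{dist}(z^t,z)$ for all $t$.
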